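# The Exact Information in Unassembled NGS Reads about a Markov Genome, with Applications to Efficient Estimation and Optimal Order Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain (MC) models of genomes are often fitted directly to next generation sequencing (NGS) reads, without assembly. Existing methods count words in the reads and correct the variance by an effective coverage. It has not been known how much information the reads contain, or whether another use of them could do better.

We determine this information exactly. Suppose that error-free reads of length $\beta$ are sampled at coverage $c$ from a MC of length $G$ and entropy rate $H$. We prove that the unordered reads are locally asymptotically normal, with the same information as one assembled sequence of length $\kappa G$, where
$$\kappa=1-\frac{e^{-c(1-\tau)}}{1+c\tau},\qquad \tau=\lim\,\min\Big\{1,\frac{\log G}{\beta H}\Big\}.$$

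There is therefore a phase transition at read length $\log G/H$. Below it, no procedure improves on word counts, even under inhomogeneous sampling. Above it, the word-count methods are strictly inefficient. Under homogeneous sampling, we construct an estimator of the transition probabilities and a test of the order that attain the bound at every read length.

## 1 Introduction

An NGS experiment returns short fragments of a genome and does not record where they came from. At moderate coverage the genome cannot be reconstructed. Its statistical properties can still be estimated, and alignment-free genome comparison relies on doing so, usually with a MC as the background model.

For one long sequence the theory is classical. Word counts give efficient estimators of the transition probabilities (Anderson and Goodman, 1957; Billingsley, 1961). To test for order $k-2$ on an alphabet of size $L$, Hoel (1954) applied the statistic
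$$S_k(N)=\sum_{a,u,b}\frac{\big(N_{aub}-N_{au\cdot}N_{\cdot ub}/N_{\cdot u\cdot}\big)^2}{N_{au\cdot}N_{\cdot ub}/N_{\cdot u\cdot}}\tag{1}$$
to the table $N$ of $k$-word counts. Here $a,b$ are letters, $u$ is a $(k-2)$-word, and a dot denotes summation. The null limit is $\chi^2$ with $df_k=(L-1)^2L^{k-2}$ degrees of freedom.

Zhai et al. (2012) studied word counts in reads. Ren et al. (2016) showed that (1), computed from reads, keeps its $\chi^2$ limit after division by an *effective coverage* $d$. They left the estimation of transition probabilities, and power studies, for future work. Wan et al. (2020) gave confidence intervals for the word-count estimator. These results describe particular statistics. They give no bound on what other procedures can achieve, and the likelihood of the reads, a sum over all genomes and all placements, offers no direct way to find one.

Fundamental limits are known for other tasks. Motahari et al. (2013) found the threshold for complete assembly, which requires $\beta>2\log G/H_2$, with $H_2$ the Rényi entropy rate, and coverage tending to infinity. Luria and Weinberger (2025) showed that the Shannon entropy rate governs the detection of an overlap between two reads. Ravi et al. (2022) proved that the capacity of the binary shotgun sequencing channel is $1-e^{-c(1-\tau)}$, with $H=\log2$. We borrow their device of revealing only the overlaps above a threshold. Their entropy bounds work on the scale $G$, whereas efficiency depends on log-likelihood ratios of order one, and the answers differ: at $\tau=1$ the capacity is zero and $\kappa=c/(1+c)$. Hidden matchings also arise in the broken sample problem (DeGroot and Goel, 1980; Bai and Hsing, 2005; Jiao et al., 2025), where orthogonal expansions play a role related to that in our Lemma 3.

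In this paper we find the local limit of the likelihood of the reads. The main step is a converse. We split the score of the complete genome into a part that can be computed from the reads and a remainder. We then show that the remainder is asymptotically independent of *every* function of the reads.

The "Methods" section gives the model, the main theorem, and the optimal estimator and test. The "Results" section draws the consequences for word-count methods. All proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Probabilistic model and the information in the reads

The genome $X=(X_x)$ is a stationary MC of fixed order $r\ge1$ on $L\ge2$ letters, with positive transition probabilities $\theta=(p(a\mid u))$. Chains of lower order are special cases. Write $X[x,y)$ for the word $X_x\cdots X_{y-1}$, $\pi(w)$ for the stationary probability of a word $w$, and $H$ for the entropy rate in nats. The score of a transition is $s(ua)=\nabla_\theta\log p(a\mid u)$, taken in the $(L-1)L^r$ free parameters. Put $s_x=s(X[x-r,x])$ and $I=E\,s_xs_x^{\top}$.

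Reads follow the Poisson model of Lander and Waterman (1988). The numbers $M_t$ of reads starting at $t=1,\dots,G$ are independent Poisson variables with means $c(t/G)/\beta$, independent of $X$. The coverage profile $c(\cdot)$ is a fixed positive function on $[0,1]$ that is constant on each of finitely many intervals. The data $Y$ are the multiset containing $M_t$ copies of $X[t,t+\beta)$ for each $t$. We treat $G$ and $c(\cdot)$ as known.

Let $N^R_w$ be the number of occurrences of the $(r+1)$-word $w$ in the reads. The mean coverage and the effective coverage of Ren et al. are
$$\bar c=\int_0^1c,\qquad d=1+\frac1{\bar c}\int_0^1c^2 .$$

Throughout, $G\to\infty$, $\beta\to\infty$, $\beta/G\to0$, and
$$\min\{1,\log G/(\beta H)\}\to\tau\in[0,1].$$
We consider two settings.

**(H) Homogeneous sampling.** The coverage $c$ is constant, $\tau$ is arbitrary, and
$$\kappa=\kappa(c,\tau)=1-\frac{e^{-c(1-\tau)}}{1+c\tau}.\tag{2}$$

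**(S) Short reads.** The profile is arbitrary, $\tau=1$, and $\kappa=\bar c/d$.

When both apply, both give $\kappa=c/(1+c)$.

**Theorem 1.** *In settings (H) and (S) there are functions $T_G=T_{G,\theta}(Y)$ of the reads such that, under $\theta$, $T_G\Rightarrow N(0,\kappa I)$ and, whenever $h_G\to h$,*
$$\log\frac{P_{\theta+h_G/\sqrt G}(Y)}{P_\theta(Y)}=h^{\top}T_G-\frac\kappa2\,h^{\top}Ih+o_P(1).$$
*In setting (S) one can take $T_G=(d\sqrt G)^{-1}\sum_wN^R_w\,s(w)$.*

One sequence of length $\kappa G$ has the same expansion, so the two experiments have the same local limit.

The formula can be understood as follows. Overlaps longer than about $\tau\beta$ can be recognized, and they join the reads into islands. Shorter overlaps remain hidden. If each letter of each island is given a weight, then site $x$ of the genome receives a total weight $W(x)$, which ideally would be 1. The smallest attainable mean of $(1-W)^2$ is $1-\kappa$. Theorem 1 says that nonlinear statistics add nothing to this best linear rule.

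### 2.2 Estimating the transition probabilities

In setting (S) we use the word-count estimator $\hat p(a\mid u)=N^R_{ua}/N^R_{u\cdot}$. In setting (H) we weight the counts, using one overlap per read.

Choose $K\in\{1,\dots,\beta\}$ with $K/\beta\to\tau$, and put $g=\beta-K$ and $\mu=e^{c/\beta}-1$. Call a word *rare* if its probability given its first $r$ letters, maximized over all MCs of order $r$, is at most $e^{-\sqrt\beta}/G$. The maximum is attained at the empirical transition frequencies of the word.

For a read $y=y[0,\beta)$, let $\hat\gamma(y)$ be the smallest $j\in\{1,\dots,g\}$ such that the suffix $y[j,\beta)$ is rare and is a prefix of some read. Put $\hat\gamma(y)=g+1$ if there is no such $j$. For offsets $0\le z<\beta$ define
$$\psi_z(\gamma)=\frac{\mathbf 1\{z<\gamma\text{ or }\gamma=g+1\}+\mu\,\#\{0\le j<\gamma:\ j\le z<j+K\}}{1+\mu K},$$
and form the weighted counts
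$$\hat N_w=\sum_{y\in Y}\ \sum_{z=r}^{\beta-1}\psi_z(\hat\gamma(y))\,\mathbf 1\{y[z-r,z]=w\}.\tag{3}$$

Mistakes in $\hat\gamma$ depend on the letters of the read, so these counts need a bias correction. Let $\tilde p$ be the word-count estimator, rounded to a grid of mesh $G^{-1/2}$ in the parameter space. Let $\tilde\pi$ and $\tilde H$ be its stationary law and entropy rate. Take $K=\min\{\beta,\lceil\log G/\tilde H\rceil\}$ and $\tilde\kappa=\kappa(c,K/\beta)$, and set
$$Z_{ua}=\hat N_{ua}-\tilde p(a\mid u)\hat N_{u\cdot},\qquad
\hat p(a\mid u)=\tilde p(a\mid u)+\frac{Z_{ua}-\bar Z_{ua}}{\tilde\kappa\,G\,\tilde\pi(u)}.\tag{4}$$
Here $\bar Z_{ua}$ is the mean of $Z_{ua}$ for data generated from $\tilde p$, with $\tilde p$ and $K$ held fixed. Section B shows that one simulated data set gives $\bar Z_{ua}$ accurately enough, so the estimator can be computed in polynomial time.

**Theorem 2.** *In settings (H) and (S), with $\theta_h=\theta+h/\sqrt G$, the following hold.*

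*a) Under $\theta_h$, $\sqrt G(\hat p-\theta_h)\Rightarrow N(0,(\kappa I)^{-1})$. The limiting variance of the entry $(u,a)$ is $p(a\mid u)(1-p(a\mid u))/(\kappa\pi(u))$.*

*b) For every estimator $\check\theta(Y)$ and every nonnegative, symmetric, quasiconvex loss $l$,*
$$\lim_{b\to\infty}\liminf_{G\to\infty}\sup_{|h|\le b}E_{\theta_h}\,l\big(\sqrt G(\check\theta-\theta_h)\big)\ \ge\ E\,l\big(N(0,(\kappa I)^{-1})\big).$$

*c) For every $\tau$, the word-count estimator satisfies a) with $\bar c/d$ in place of $\kappa$.*

### 2.3 Testing the order of the MC

Let $k=r+1$, and suppose that $\theta$ has order at most $k-2$. Let $\Lambda(h)$ be the squared distance, in the norm $(h^\top Ih)^{1/2}$, from $h$ to the subspace of directions that preserve this order. The statistic of Ren et al. is $S_k^R/d$, where $S_k^R=S_k(N^R)$.

In setting (S) put $S_k^*=S_k^R/d$. In setting (H) let $S^*_k$ be the statistic (1) of the table $N_{ua}=\tilde\kappa G\,\tilde\pi(u)\,\hat p(a\mid u)$. Write $\chi^2_{df}(\lambda)$ for the noncentral $\chi^2$ law and $x_\alpha$ for the upper $\alpha$-quantile of $\chi^2_{df_k}$.

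**Theorem 3.** *In settings (H) and (S), the following hold.*

*a) Under $\theta_h$,*
$$S_k^*\Rightarrow\chi^2_{df_k}\big(\kappa\Lambda(h)\big),\qquad S_k^R/d\Rightarrow\chi^2_{df_k}\big((\bar c/d)\Lambda(h)\big).$$

*b) The test based on $S_k^*$ is asymptotically maximin. That is, if $\phi_G(Y)$ are tests with $\limsup E_\theta\phi_G\le\alpha$, then for every $\lambda>0$,*
$$\limsup_{G\to\infty}\ \inf_{h:\,\Lambda(h)=\lambda}E_{\theta_h}\phi_G\ \le\ P\big(\chi^2_{df_k}(\kappa\lambda)>x_\alpha\big).$$

## 3 Results

### 3.1 A phase transition in the read length

When $\tau=1$, the word-count estimator is efficient and the test of Ren et al. is maximin. The effective coverage was introduced to correct the variance of one statistic. In this regime it describes the data themselves: the reads are worth their total length divided by $d$.

Under homogeneous sampling, $\kappa$ is strictly decreasing in $\tau$, because $e^{c\tau}/(1+c\tau)$ is strictly increasing. Both word-count procedures are therefore suboptimal whenever $\tau<1$. As a function of $\beta H/\log G$, the information is constant up to 1 and then rises with positive slope. Since $H_2\le H$, this happens at no more than half the read length needed for assembly.

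The dependence on coverage changes at the same point. The lost fraction $1-\kappa$ equals $1/(1+c)$ when $\tau=1$, and it decays exponentially in $c$ when $\tau<1$.

### 3.2 How much can be gained over word counts

| $c$ | $\tau=1$ | $\tau=0.75$ | $\tau=0.5$ | $\tau=0.25$ | $\tau=0$ |
|---|---|---|---|---|---|
| 0.5 | 0.333 | 0.358 | 0.377 | 0.389 | 0.393 |
| 1 | 0.500 | 0.555 | 0.596 | 0.622 | 0.632 |
| 2 | 0.667 | 0.757 | 0.816 | 0.851 | 0.865 |
| 5 | 0.833 | 0.940 | 0.977 | 0.990 | 0.993 |

*Table 1. Values of $\kappa(c,\tau)$. The column $\tau=1$ is also what word counts achieve at any read length. The column $\tau=0$ is the covered fraction of the genome.*

The ratio of these two columns is $(1-e^{-c})(1+c)/c$. Its maximum is about 1.298, near $c=1.79$. Under homogeneous sampling, word counts thus always retain at least 77% of the information in the reads.

Ren et al. simulated vertebrate reads with $\beta=62$ and $c=1$. For $G=3\times10^9$ and an entropy of 1.9 bits per base, formula (2) gives $\kappa\approx0.62$, against $0.50$ for word counts. These figures evaluate the limit formula and are not simulation results.

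## 4 Discussion

For a Markov genome of fixed order, one number determines the best attainable variance and the best attainable local power from unassembled reads. Attaining it requires only one suffix–prefix overlap for each read.

We have assumed error-free reads from one strand. Sequencing errors or random strand reversals whose law does not depend on $\theta$ are randomizations of $Y$. The bounds in Theorems 2b and 3b therefore still hold for such data, although they need not be attained. We have not determined the exact information with errors, with inhomogeneous sampling when $\tau<1$, or with an order that grows with $G$. Lemma 3 makes no reference to sequences and may be useful for these problems.

---

# Supplementary Materials

## A Proof of Theorem 1

Sums over $x$ run over $1\le x<G+\beta$, and $\|\cdot\|$ is the $L^2$ norm. We call $(M_t)$ the *layout*, and write $C(x)$ for the number of reads covering $x$. We use two standard facts.

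First, because the transition probabilities are positive, the chain mixes geometrically in both directions. There is also a constant $C_0$ such that
$$C_0^{-1}P(E)P(E')\le P(E\cap E')\le C_0P(E)P(E')\tag{5}$$
whenever $E$ depends on the letters up to some site and $E'$ on the later letters.

Second, call a function $f$ on $(r+1)$-words *centred* if $\sum_ap(a\mid u)f(ua)=0$ for all $u$. Then $\xi_x=f(X[x-r,x])$ are bounded martingale differences. For weights $V(x)$ independent of $X$,
$$E\Big(\sum_xV(x)\xi_x\Big)^2=E\xi_0^2\ \sum_xEV(x)^2.\tag{6}$$
Suppose also that the weights have bounded fourth moments and that $G^{-1}\sum V(x)^2\to v$ in probability, with $v$ constant. Then $G^{-1/2}\sum V(x)\xi_x\Rightarrow N(0,vE\xi_0^2)$ by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). The conditional variances converge by mixing and Chebyshev's inequality.

Lemma 1 constructs the optimal weights. Lemma 2 shows that the weighted score can be computed from the reads. Lemmas 3 and 4 show that the rest of the score cannot be seen in them.

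### A.1 The optimal weights

In setting (H), join successive reads whose starts differ by at most $g$, that is, which overlap in at least $K$ letters. An *island* is the interval covered by a maximal chain of joined reads. Different islands may overlap. Let $A(x)$ be the number of islands containing $x$. Let $B(x)$ be the number of intervals of length $K$ that contain $x$ and lie in some read, or equivalently in some island. Put
$$W(x)=\frac{A(x)+\mu B(x)}{1+\mu K}.$$
In setting (S), put $K=\beta$, let each read be its own island, so that $A=C$, and put $W=C/d$.

In both settings $W$ is determined by the island intervals, $0\le W\le A\le C$, and $W(x)$ depends only on the reads covering $x$. Write $\rho=1-W$ and
$$\Delta=G^{-1/2}\sum_xs_x,\qquad T=G^{-1/2}\sum_xW(x)s_x .$$

**Lemma 1.**

*a) $G^{-1}\sum W(x)\to\kappa$ and $G^{-1}\sum W(x)^2\to\kappa$ in probability.*

*b) Let $\tau>0$ and fix $q$. With probability tending to one, for all $0\le z<\ell\le q\beta$,*
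$$\Big|\sum_{\text{islands }[t,t+\ell)}\rho(t+z)\Big|\le G^{2/3},$$
*where the sum is over the islands of length $\ell$.*

**Proof of Lemma 1.** We first compute means. In setting (H), extend the layout to a stationary one on $\mathbb Z$. This affects only $O(q\beta)$ terms of each sum.

Put $\eta_t=\mathbf 1\{M_t\ge1\}$. The variables $\zeta_t=\eta_t-\mu(1-\eta_t)$ are independent with mean zero. Define the *core* of an island as the set of starting sites of its intervals of length $K$. Cores are disjoint intervals, and their union is $\bigcup_{\eta_t=1}[t,t+g]$. Let $\alpha_t$ indicate that a core begins at $t$, let $\alpha_t'$ indicate that a core ends at $t$, and let $v_t$ indicate that $t$ lies in no core. Then
$$\alpha_t-\mu v_t=\mathbf 1\{\eta=0\text{ on }[t-g,t)\}\,\zeta_t,\qquad
\alpha'_t-\mu v_t=\mathbf 1\{\eta=0\text{ on }(t-g,t]\}\,\zeta_{t-g}.\tag{7}$$

Let $J=[x_0,x]$ with $x_0=x-K+1$. An island contains $x$ exactly when its core meets $J$, and $B(x)=K-\sum_Jv_t$. Hence
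$$(1+\mu K)\rho(x)=1-A(x)+\mu\sum_{t\in J}v_t=(1+\mu)v_{x_0}-\sum_{x_0<t\le x}(\alpha_t-\mu v_t).\tag{8}$$
By (7), the last $K-1$ terms are martingale differences, orthogonal to $v_{x_0}$. Each has second moment $\mu(1+\mu)Ev_0$. Since $(1+\mu)Ev_0=e^{-cg/\beta}$, we obtain
$$E\rho(x)=E\rho(x)^2=\frac{e^{-cg/\beta}}{1+\mu K}\to1-\kappa .$$
Thus $EW=EW^2\to\kappa$.

Now condition on the event that $[t_1,t_2]$ is a core, where this interval meets $J$. The event depends only on $\eta$ in $[t_1-g,t_2]$. On it, the first equality in (8) becomes
$$(1+\mu K)\rho(x)=-\sum_{t\in J,\ t>t_2}(\alpha_t-\mu v_t)-\sum_{t\in J,\ t<t_1}(\alpha_t'-\mu v_t).$$
In each term, the factor $\zeta$ from (7) is independent of the other factor and the conditioning event together. So $\rho$ has conditional mean zero at every site of a given island. The sum in b) therefore has mean $O(q\beta)$.

In setting (S), write $c=c(t/G)$. Away from the ends and the jumps of the profile, $EC(t)=c$ and $EC(t)^2=c+c^2$. The averages of $EW$ and $EW^2$ both tend to $\bar c/d$, whatever the value of $\tau$. Also, for $0\le z<\beta$,
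$$E[M_t\,\rho(t+z)]=\frac c\beta\Big(1-\frac{1+c}d\Big).$$
By the definition of $d$, the sum in b) has mean $O(1)$.

Each sum in the lemma is a sum over sites of variables with bounded second moments and dependence range $O(q\beta)$. Its variance is $O(G\beta)$, which proves a). If $\tau>0$ then $\beta=O(\log G)$, and b) follows from Chebyshev's inequality and a union bound. $\square$

By Lemma 1a, $(T,\Delta)$ is asymptotically centred normal, with limiting covariances
$$\operatorname{Var}T=\operatorname{Cov}(T,\Delta)=\kappa I,\qquad\operatorname{Var}\Delta=I.\tag{9}$$

### A.2 Computing the weighted score from the reads

**Lemma 2.** *In setting (H), let $f$ be centred and put $Z_f=\sum_w\hat N_wf(w)$. Then*
$$E\Big(Z_f-EZ_f-\sum_xW(x)\xi_x\Big)^2=o(G).$$
*The same holds under parameters $\theta_G\to\theta$, for uniformly bounded functions $f_G$ centred at $\theta_G$.*

**Proof of Lemma 2.** All bounds below are uniform in a neighbourhood of $\theta$.

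Let $\gamma_t$ be the distance from $t$ to the next occupied site, truncated at $g+1$. Assign to each occupied site the letters, and the intervals of length $K$, that its read contributes before the next read of the same island begins. This gives
$$W(x)=\sum_{t:\,M_t\ge1,\ 0\le x-t<\beta}\psi_{x-t}(\gamma_t).$$
Let $Z_f^\circ$ be $Z_f$ computed with the true $\gamma_t$ in place of $\hat\gamma_t=\hat\gamma(X[t,t+\beta))$. Then $Z_f^\circ=\sum W^\circ(x)\xi_x$, with weights that depend only on the layout, so $EZ_f^\circ=0$. The weights $W^\circ$ and $W$ differ only through the first $r$ letters of reads and through sites with $M_t\ge2$. Hence $E(W^\circ-W)^2=O(1/\beta)$. By (6), it suffices to show that
$$\mathcal E=Z_f-Z_f^\circ=\sum_tM_te_t,\qquad e_t=\sum_{z=r}^{\beta-1}\big(\psi_z(\hat\gamma_t)-\psi_z(\gamma_t)\big)\xi_{t+z},$$
has variance $o(G)$.

A rare word $w$ satisfies $\pi(w)\le e^{-\sqrt\beta}/G$. Comparison with the uniform chain shows that its length is at least $(\log G+\sqrt\beta)/\log L$.

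If $\beta\le\log G/\log L$ along a subsequence, then $\hat\gamma\equiv g+1$ there, and $\tau=1$. In that case $\mathcal E$ has the form (6) with $EV(x)^2=O(g/\beta)=o(1)$. We may therefore assume $\beta>\log G/\log L$.

*Step 1: repeats.* A *repeat* is a triple $(y,y',n)$, with $y\ne y'$ in $[1,G+\beta]$ and $n\le\beta$, such that $X[y,y+n)$ and $X[y',y'+n)$ are the same rare word. Fix $y'$ and $n$.

There are fewer than $2\beta$ sites $y$ with $|y-y'|<n$. Each gives a repeat with probability at most $(\max p)^n$, because each letter of the later copy is prescribed by earlier letters.

By (5), the number of repeats with $|y-y'|\ge n$ has mean
$$O\Big(G\sum_{w\text{ rare},\,|w|=n}\pi(w)^2\Big)=O(e^{-\sqrt\beta}).$$
In its second moment, pairs of overlapping copies contribute at most $2\beta$ times this mean. Pairs of disjoint copies contribute $O(G^2\sum\pi(w)^3)=O(e^{-2\sqrt\beta})$.

By Minkowski's inequality there is therefore $c_1>0$ such that, for any interval $J$ of length $O(\beta)$,
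$$E\big(\#\{\text{repeats with }y'\in J\}\big)^2=O(\beta^6e^{-c_1\sqrt\beta}).\tag{10}$$

*Step 2: local errors.* For such an interval $J$ we claim that
$$E\Big(\sum_{t\in J}M_t|e_t|\Big)^2=o(\beta).\tag{11}$$
The function $z\mapsto\psi_z(\gamma)$ has bounded total variation. Summation by parts gives $|e_t|=O(\Xi)\mathbf 1\{\hat\gamma_t\ne\gamma_t\}$, where $\Xi$ is the largest absolute sum of $\xi$ over an interval within distance $\beta$ of $J$. The Doob and Burkholder inequalities give $\|\Xi\|_8=O(\sqrt\beta)$, and $\sum_JM_t$ has bounded moments. By Hölder's inequality it suffices to show that, with probability $1-o(1)$, $\hat\gamma_t=\gamma_t$ at every occupied $t\in J$.

If $\hat\gamma_t<\gamma_t$, there is a repeat with one copy within distance $\beta$ of $J$. By (10) this has probability $o(1)$.

If $\hat\gamma_t>\gamma_t$, the true overlap has length $n=\beta-\gamma_t\ge K$ and is not rare. Fix $\epsilon>0$. The expected number of occupied $t\in J$ with $K\le n\le K+\epsilon\beta$ is $O(\epsilon)+o(1)$. For large $G$, a greater $n$ is possible only if $\tau<1$, and then
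$$nH\ge\log G+\sqrt\beta+\epsilon\beta H/2 .$$
Empirical transition frequencies converge, so the maximized log-probability of a stationary word of length $n$ is $-n(H+o_P(1))$. The layout is independent of $X$, so such an overlap is rare with probability $1-o(1)$. Letting $\epsilon\to0$ proves (11).

*Step 3: resampling.* Generate $X$ from independent uniform variables $\omega_x$ by the quantile rule. A run of $r$ values below $\min p$ fixes the state whatever the past, so $X$ is a function of $(\omega_x)$. Divide the variables $(\omega_x,M_x)$ into $O(G/\beta)$ cells of $\beta$ consecutive sites, with one further cell for all $x\le0$. The Efron–Stein inequality (Steele, 1986) states that
$$\operatorname{Var}\mathcal E\le\tfrac12\sum_{\text{cells}}E(\mathcal E-\mathcal E')^2,$$
where the prime denotes independent resampling of the cell. We show that each term is $o(\beta)$, uniformly.

For a large constant $b$, the $b\beta$ sites after the cell contain such a run, except with probability $G^{-10}$. Since $|\mathcal E|=O(\beta\sum M_t)$, this exceptional event is negligible. Let $J$ be the cell extended by $\beta$ sites to the left and $b\beta$ sites to the right, restricted to positive sites. For $t\notin J$, resampling changes neither $X[t,t+\beta)$ nor $M_t,\dots,M_{t+g}$. So $e_t$ can change only through $\hat\gamma_t$.

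Suppose that $t\notin J$ and $j=\hat\gamma_t<\hat\gamma'_t$. The rare word $X[t+j,t+\beta)$ is a prefix of a read starting at some $t'$ in the original data, and of no read in the resampled data. This forces $t'\in J$ and $t'\ne t+j$. Thus $(t+j,t',\beta-j)$ is a repeat. The case $\hat\gamma_t>\hat\gamma_t'$ is symmetric. Hence $|\mathcal E-\mathcal E'|\le\Phi+\Phi'$, where
$$\Phi=\sum_{t\in J}M_t|e_t|+O(\beta)\sum_{\text{repeats with }y'\in J}M_{y+n-\beta}$$
and $\Phi'$ has the same law. By (10), (11) and the independence of $X$ and the layout, $E\Phi^2=o(\beta)$. $\square$

In setting (H), define $T_G=G^{-1/2}(Z_s-E_\theta Z_s)$, applying Lemma 2 to each coordinate of $s$. In setting (S), the statistic $T_G$ of Theorem 1 differs from $T$ only through the first $r$ letters of each read, and (6) applies. In both settings,
$$T_G=T+o_P(1).\tag{12}$$

### A.3 Hiding dependent pieces among independent ones

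The next lemma concerns small clusters of dependent pieces that are mixed with a large reservoir of independent pieces. It shows that a sum over the clusters can be seen in the mixture only through its projections on single pieces.

Fix $q,\delta,C_1>0$. There are at most $n$ independent *clusters*. Cluster $j$ consists of:

- at most $q$ finite-valued *pieces* $U_{ji}$, each with a nonrandom type $\ell(j,i)$ in a finite set $\mathcal L$ and marginal law $\nu_{\ell(j,i)}$;
- a real variable $R_j$ with $ER_j=0$ and $\|R_j\|_4\le C_1n^{-1/2}$;
- an event $\Gamma_j$ with $P(\Gamma_j^c)\le\varepsilon\le1/2$.

An independent *reservoir* holds $m_\ell\ge m$ pieces of type $\ell$ and law $\nu_\ell$ for each $\ell$, all mutually independent. We assume that $m_\ell$ is at least $\delta$ times the number of cluster pieces of type $\ell$. We also assume that, for some $1\le D\le m$ and every nonempty set $S$ of pieces of a cluster $j$,
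$$P(U_{ji}=y_i\text{ for }i\in S;\ \Gamma_j)\le D^{|S|-1}\prod_{i\in S}\nu_{\ell(j,i)}(y_i).\tag{13}$$
Put $R=\sum_jR_j$, $\varphi_{ji}(y)=E[R_j\mid U_{ji}=y]$ and
$$\Omega=\sum_{\ell\in\mathcal L}\frac1{m_\ell}\Big\|\sum_{(j,i):\,\ell(j,i)=\ell}\varphi_{ji}\Big\|^2_{L^2(\nu_\ell)} .$$

**Lemma 3.** *Let $F$ be a function of all the pieces, with $|F|\le1$, that is invariant under permutations of pieces of the same type. Then*
$$\big|E[Fe^{\mathrm iR}]-e^{-ER^2/2}EF\big|\le\sqrt\Omega+O\Big(\frac{\sqrt{nD}}m+\varepsilon\sqrt{|\mathcal L|}+\varepsilon^{1/4}+\frac1{\sqrt n}+\frac1{\sqrt m}\Big),$$
*where the implied constant depends only on $q,\delta,C_1$.*

**Proof of Lemma 3.**

*Step 1: truncation.* Replace $R_j$ by $(R_j-E[R_j\mid\Gamma_j])\mathbf 1_{\Gamma_j}$. The squared norm of the change is at most $2E[R_j^2;\Gamma_j^c]=O(\sqrt\varepsilon/n)$. So $R$ changes by $O(\varepsilon^{1/4})$ in $L^2$. By the Cauchy–Schwarz inequality and the lower bound on $m_\ell$, $\sqrt\Omega$ also changes by $O(\varepsilon^{1/4})$. After enlarging $C_1$, we may assume that $R_j$ vanishes outside $\Gamma_j$.

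*Step 2: one cluster.* Fix $j$. The *pool* consists of the reservoir and the pieces of cluster $j$. Let $Q$ be the law under which all pool pieces are independent, with the other clusters unchanged. Let $\Psi$ be a function of the pool and the other clusters that is invariant under type-preserving permutations of the pool.

Let $V$ be a variable of cluster $j$ that vanishes outside $\Gamma_j$. For each $i$, average the function $y\mapsto E[V\mid U_{ji}=y]-EV$ over the pool pieces of type $\ell(j,i)$. Let $\Pi V$ be the sum of these averages. We claim that
$$E[V\Psi]=EV\cdot E_Q\Psi+E_Q[\Psi\,\Pi V]+O\big(\|V\|\,\|\Psi\|_Q\sqrt D/m\big).\tag{14}$$

To prove this, put $f(y)=E[V;\,U_j=y]/\prod_i\nu_{\ell(j,i)}(y_i)$, so that $E[V\Psi]=E_Q[f(U_j)\Psi]$. Take the orthogonal decomposition $f=\sum_Sf_S$ of Hoeffding (1948) under $Q$. Here $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. By the Cauchy–Schwarz inequality and (13), for nonempty $S$,
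$$\|f_S\|_Q^2\le\sum_{y_S}\frac{E[V;\,U_{jS}=y_S]^2}{\prod_{i\in S}\nu_{\ell(j,i)}(y_i)}\le D^{|S|-1}\|V\|^2 .$$

By the invariance of $\Psi$, we may replace $f_S$ in $E_Q[f_S\Psi]$ by its average over all type-preserving injections of $S$ into the pool. The sets with $|S|\le1$ then give the first two terms of (14). For any $S$ there are at least $m^{|S|}$ injections. At most $|S|!$ of them have a given image, and terms with different images are orthogonal. The average therefore has squared norm at most
$$|S|!\,m^{-|S|}D^{|S|-1}\|V\|^2 .$$
For $|S|\ge2$ this is $O(\|V\|^2D/m^2)$, because $D\le m$. This proves (14).

*Step 3: returning to the true law.* For $0\le t\le1$ put $F_j=Fe^{\mathrm it(R-R_j)}$. Then (14) gives
$$E[R_jF_j]=E_Q[F_j\,\Pi R_j]+O(\|R_j\|\sqrt D/m).$$
Define $\Pi_j^\circ$ like $\Pi R_j$, but with averages over the reservoir alone. Put $a_j=\sum_im_{\ell(j,i)}^{-1/2}\le q/\sqrt m$. Both $\|\Pi R_j\|_Q$ and $\|\Pi_j^\circ\|$ are at most $a_j\|R_j\|$. The pool has at most $q$ more pieces than the reservoir, so under the true law $\|\Pi R_j-\Pi_j^\circ\|=O(\|R_j\|/m)$.

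Apply (14) again, with $V=\mathbf 1_{\Gamma_j}$ and $\Psi=F_j\,\Pi R_j$. Since $\|\Pi V\|_Q\le q/\sqrt m$ and $D\le m$,
$$E[\mathbf 1_{\Gamma_j}F_j\,\Pi R_j]=P(\Gamma_j)\,E_Q[F_j\,\Pi R_j]+O(\|R_j\|/m).$$
The reservoir is independent of $\Gamma_j$, so $E[\mathbf 1_{\Gamma_j^c}|\Pi_j^\circ|]\le\varepsilon a_j\|R_j\|$. Also $|F_j-Fe^{\mathrm itR}|\le|R_j|$. Combining these estimates,
$$E[R_jF_j]=E[Fe^{\mathrm itR}\,\Pi_j^\circ]+O\Big(\frac{\|R_j\|\sqrt D}m+\varepsilon a_j\|R_j\|+\frac{\|R_j\|^2}{\sqrt m}\Big).$$
We have $\|\sum_j\Pi_j^\circ\|^2=\Omega$, $\sum_j\|R_j\|^2=O(1)$ and $\sum_ja_j^2\le q|\mathcal L|/\delta$. Summing over $j$ gives
$$\Big|\sum_jE[R_jF_j]\Big|\le\sqrt\Omega+O\big(\sqrt{nD}/m+\varepsilon\sqrt{|\mathcal L|}+m^{-1/2}\big).\tag{15}$$

*Step 4: the characteristic function.* We use Stein's method in the form of Tikhomirov (1980). For $\chi(t)=E[Fe^{\mathrm itR}]$,
$$\chi'(t)=\mathrm i\sum_jE[R_jF_j]+\mathrm i\sum_jE\big[Fe^{\mathrm itR}R_j(1-e^{-\mathrm itR_j})\big].$$
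Both $\sum_jE|R_j|^3$ and $E|\sum_jR_j^2-ER^2|$ are $O(n^{-1/2})$. So the second term equals $-t\,ER^2\,\chi(t)+O(n^{-1/2})$. Integrating this differential equation over $[0,1]$ and using (15) proves the lemma. $\square$

### A.4 The rest of the score is independent of the reads

For $h$ fixed, put $\xi_x=h^\top s_x$, $\sigma^2=h^\top Ih$ and
$$R_G=h^\top(\Delta-T)=G^{-1/2}\sum_x\rho(x)\xi_x .$$

**Lemma 4.** *In settings (H) and (S),*
$$\sup_{|F|\le1}\big|E[F(Y)e^{\mathrm iR_G}]-e^{-(1-\kappa)\sigma^2/2}EF(Y)\big|\to0 .$$

**Proof of Lemma 4.** Steps 1–4 treat $\tau>0$, so that $\beta=O(\log G)$.

*Step 1: independent blocks.* Whenever the $\lfloor\sqrt\beta\rfloor$ sites following a read are all uncovered, call them a *spacer*. The intervals left after removing the spacers are *blocks*. Every island lies in one block. The expected number of spacer sites is $O(G/\sqrt\beta)$, so by (6) we may drop them from $R_G$.

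Consider the chain of $r$-letter states. Its transition kernel across a spacer can be written as $(1-\epsilon_G)\pi+\epsilon_GP'$, where $\epsilon_G\to0$ and the kernel $P'$ preserves $\pi$. Realize this Doeblin splitting by an independent coin at each spacer, with heads selecting $\pi$. Call a block *free* if it lies between two heads.

Given the layout and the coins, every block, together with the state preceding it, is a stationary stretch of the chain. The free blocks are independent of each other and of all other blocks. The $\xi_x$ in the blocks remain martingale differences.

*Step 2: the reservoir.* Fix a large $q$ and a small $\delta$. Let $n_\ell$ be the number of islands of length $\ell$, and put
$$\mathcal L=\{\ell\le q\beta:\ En_\ell\ge G/\beta^3\}.$$
Given an island, with probability at least $2\delta_0:=e^{-5\max c}$ no other read starts within distance $2\beta$ of the starts of its reads. The island is then alone in its block.

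Apply the variance bound of Lemma 1 to these counts, and Chebyshev's inequality to the coins. With probability tending to one, for every $\ell\in\mathcal L$, we have $n_\ell\ge G/(2\beta^3)$, and at least $\delta_0n_\ell$ islands of length $\ell$ are alone in a free block. We work on this event and on that of Lemma 1b.

For $\delta<\delta_0/2$, choose $m_\ell=\lceil\delta n_\ell\rceil$ of these blocks uniformly at random. Their islands form the reservoir. Let $G\Theta_1$ be the total length of the chosen blocks. Each block is chosen with probability at most $2\delta/\delta_0$, so $E\Theta_1=O(\delta)$, with a constant independent of $q$. On these blocks $|\rho|\le1$.

*Step 3: the clusters.* Put $K_0=\lfloor\log G/H-(\log G)^{7/8}\rfloor$. A block not chosen for the reservoir is *retained* if:

1. it has length at most $q\beta$ and contains at most $q$ islands;
2. it is free;
3. all its island lengths lie in $\mathcal L$;
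4. no two of its islands share more than $K_0$ letters.

The other non-reservoir blocks are *discarded*. We bound the expected fraction of sites that they contain.

A window of $3\beta$ sites contains a spacer if it has a read start in its first third and none in the rest. This has probability bounded below, independently for disjoint windows. So the expected fraction of sites in blocks violating condition 1 is at most $\epsilon'_q+o(1)$, where $\epsilon'_q\to0$ as $q\to\infty$.

The expected number of blocks that satisfy condition 1 and violate another condition is $o(G/\beta)$. For condition 2 this follows from $\epsilon_G\to0$. For condition 3 the number is at most $qG/\beta^2$. A violation of condition 4 requires two reads whose overlap lies in $(K_0,K]$. The expected number of such pairs is $O(G(K-K_0)_+/\beta^2)$, and $(K-K_0)_+=o(\beta)$ by the definition of $\tau$.

Since $A$ and $\rho$ have bounded moments, the Cauchy–Schwarz inequality gives
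$$\Theta_2:=G^{-1}\sum_{x\text{ discarded}}(1+A(x))\rho(x)^2,\qquad \limsup_GE\Theta_2=O\big(\sqrt{\epsilon'_q}\big).$$

*Step 4: applying Lemma 3.* Condition on the island intervals, the coins and the choice of reservoir. This fixes $\rho$. For each retained block $j$ put
$$R_j=G^{-1/2}\sum_{x\in\text{block }j}\rho(x)\xi_x .$$
Replacing $R_G$ by $R=\sum_jR_j$ makes an error with conditional second moment at most $\sigma^2(\Theta_1+\Theta_2)$. By Lemma 1a, the conditional variance of $R$ is within $\sigma^2(\Theta_1+\Theta_2)+o_P(1)$ of $(1-\kappa)\sigma^2$.

Given the island intervals, the read positions inside different islands are independent, with laws depending only on the island lengths. So $Y$ is obtained from the multiset of island words by a randomization. Averaging over it, we may assume that $F$ is a function of that multiset. Condition also on the letters of the discarded blocks, which are independent of the retained and reservoir blocks.

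We are now in the setting of Lemma 3. The clusters are the retained blocks, the pieces are island words, the types are lengths, and $\nu_\ell$ is $\pi$ on words of length $\ell$. We may take $n=\lceil2G/\beta\rceil$ and $m=\delta G/(2\beta^3)$. On retained blocks $|\rho|\le q$, so Burkholder's inequality gives the required bound on $\|R_j\|_4$.

Let $\Gamma_j$ be the event that, for every island of block $j$, the prefix of length $\min\{K_0,\beta\}$ has stationary probability at least
$$\pi_*=G^{-1}\exp\{\tfrac12H(\log G)^{7/8}\}.$$
The variable $-\log\pi(X[0,K_0))$ has mean $K_0H+O(1)$ and variance $O(\log G)$. By Chebyshev's inequality we may take $\varepsilon=O((\log G)^{-3/4})$.

To check (13), reveal the islands in $S$ from left to right. Write the word prescribed for the next island as $w=w'w''$, where $w'$ occupies the sites shared with earlier islands. Then $|w'|\le\min\{K_0,\beta\}$, so $\pi(w')\ge\pi_*$ if the prescription is compatible with $\Gamma_j$. By (5), the conditional probability of $w$ is at most
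$$C_0\,\pi(w'')\le C_0^2\,\pi(w)/\pi(w').$$
Thus (13) holds with $D=C_0^2/\pi_*$.

Since $\beta=O(\log G)$ and $|\mathcal L|\le q\beta$, we have $1\le D\le m$ for large $G$, $\sqrt{nD}/m\to0$ and $\varepsilon\sqrt{|\mathcal L|}\to0$. The bound in Lemma 3 is therefore $\sqrt\Omega+o(1)$, uniformly in the conditioning.

It remains to bound $\Omega$. Let $U$ be the word of an island $[t,t+\ell)$. The conditional mean $E[\xi_x\mid U]$ equals $\xi_x$ for $t+r\le x<t+\ell$ and vanishes for later $x$. For earlier $x$ it is bounded and decays geometrically in $t-x$. Hence
$$\varphi_{ji}(U)=G^{-1/2}\Big(\sum_{z=r}^{\ell-1}\rho(t+z)\,h^\top s(U[z-r,z])+O(q)\Big).$$
The remainders contribute $O(q^3/(\delta\beta))=o(1)$ to $\Omega$. Scores at different offsets are orthogonal under $\nu_\ell$, so
$$\Omega\le\frac{2\sigma^2}G\sum_{\ell\in\mathcal L}\frac1{m_\ell}\sum_{z<\ell}\Big(\sum_{\text{retained islands }[t,t+\ell)}\rho(t+z)\Big)^2+o(1).$$
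Write the inner sum as the sum over all islands of length $\ell$, minus the reservoir islands, minus the discarded islands. The three parts contribute as follows.

- By Lemma 1b, the first contributes $O(G^{-1}(q\beta)^2G^{4/3}/m)=o(1)$.
- Since $|\rho|\le1$ on the reservoir, the second contributes $O(G^{-1}\sum_\ell\ell m_\ell)=O(\Theta_1)$.
- By the Cauchy–Schwarz inequality and $n_\ell/m_\ell\le1/\delta$, the third contributes $O(\Theta_2/\delta)$.

Thus $\Omega=O(\Theta_1+\Theta_2/\delta)+o(1)$, with an implied constant independent of $q$ and $\delta$. After averaging over the conditioning, the limit superior in Lemma 4 is
$$O\Big(\big(\delta+\sqrt{\epsilon'_q}/\delta\big)^{1/2}\Big).$$
Let $q\to\infty$ and then $\delta\to0$.

*Step 5: the case $\tau=0$.* Here $1-\kappa=e^{-c}$, which is the limiting fraction of uncovered sites, and $\rho=1$ on those sites. Since $E\rho^2\to e^{-c}$, (6) allows us to drop the covered sites from $R_G$.

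Place a spacer at each end of every uncovered run longer than $2\lfloor\sqrt\beta\rfloor$, and toss coins as in Step 1. The spacers, the shorter runs, and the runs without two heads contain $o(G)$ sites in expectation, so we may drop them too. Given the layout and the coins, the remaining sum is independent of $Y$. It runs over independent stationary stretches of total length $(e^{-c}+o_P(1))G$. By the martingale central limit theorem, its conditional law tends in probability to $N(0,e^{-c}\sigma^2)$. $\square$

### A.5 Completion of the proof

Let $\mathsf L_G$ be the likelihood ratio in Theorem 1. Let $\mathsf L_G^*$ be that of the complete data, which consist of the layout and $X[1-r,G+\beta)$. Then $\mathsf L_G=E[\mathsf L_G^*\mid Y]$. A Taylor expansion of the Markov likelihood, together with (12), gives
$$\log\mathsf L_G^*=h^\top\Delta-\sigma^2/2+o_P(1)=h^\top T_G+R_G-\sigma^2/2+o_P(1).$$
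The limit in law of $\mathsf L_G^*$ has mean one. So $\mathsf L_G^*$ is uniformly integrable, and hence so is $\mathsf L_G$.

Take any subsequence along which $(\mathsf L_G,T_G,R_G)\Rightarrow(\mathsf L,T_\infty,R_\infty)$. Lemma 4, applied to all multiples of $h$, shows that $R_\infty\sim N(0,(1-\kappa)\sigma^2)$ and that $R_\infty$ is independent of $(\mathsf L,T_\infty)$.

For bounded continuous $f$, we have $E[f(\mathsf L_G,T_G)\mathsf L_G]=E[f(\mathsf L_G,T_G)\mathsf L_G^*]$. Passing to the limit and integrating out $R_\infty$ yields
$$E[f(\mathsf L,T_\infty)\,\mathsf L]=E\big[f(\mathsf L,T_\infty)\,e^{h^\top T_\infty-\kappa\sigma^2/2}\big].$$
Hence $\mathsf L=\exp(h^\top T_\infty-\kappa\sigma^2/2)$ almost surely. This holds for every subsequential limit, which proves the expansion. The convergence $T_G\Rightarrow N(0,\kappa I)$ follows from (9) and (12). Theorem 1 is proved. $\square$

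## B Proof of Theorem 2

Put
$$Q_{ua}=G^{-1/2}\sum_xW(x)\,\mathbf 1\{X[x-r,x)=u\}\big(\mathbf 1\{X_x=a\}-p(a\mid u)\big).$$
Inverting the multinomial information matrix shows that the entry $(u,a)$ of $(\kappa I)^{-1}T$ is $Q_{ua}/(\kappa\pi(u))$. Lemma 1a and mixing give
$$G^{-1}\sum_xW(x)\mathbf 1\{X[x-r,x)=u\}\to\kappa\pi(u)\quad\text{in probability}.\tag{16}$$

First take $W=C/d$. With $\kappa$ replaced by $\bar c/d$, relations (9) and (16) hold for these weights at every $\tau$. The first $r$ letters of the reads are negligible by (6). So the word-count estimator satisfies
$$\sqrt G(\hat p-\theta)=(\kappa I)^{-1}T+o_P(1)\tag{17}$$
for this choice of $W$ and $\kappa$. By (9) and Le Cam's third lemma (van der Vaart, 1998, Example 6.7), $T\Rightarrow N(\kappa Ih,\kappa I)$ under $\theta_h$. This proves c), and a) in setting (S).

In setting (H) we use Le Cam's discretization argument. By c), $\tilde p$ is $\sqrt G$-consistent. With probability arbitrarily close to one it therefore lies in a set of boundedly many grid points. So it suffices to prove (17) when $\tilde p$ is replaced by a nonrandom sequence $\theta_G=(p_G(a\mid u))$ with $\theta_G-\theta=O(G^{-1/2})$. Then $K$ is nonrandom and $K/\beta\to\tau$. By Theorem 1 and (12), the versions of $T$ for different such choices of $K$ agree up to $o_P(1)$.

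Lemma 2 gives, under $\theta_G$,
$$Z_{ua}-\bar Z_{ua}=\sum_xW(x)\,\mathbf 1\{X[x-r,x)=u\}\big(\mathbf 1\{X_x=a\}-p_G(a\mid u)\big)+o_P(\sqrt G).$$
The laws of the complete data under $\theta_G$ and $\theta$ are mutually contiguous, so this also holds under $\theta$. By (16), the right side equals
$$\sqrt G\,Q_{ua}-\kappa G\pi(u)\big(p_G(a\mid u)-p(a\mid u)\big)+o_P(\sqrt G).$$
Substituting in (4) gives (17), and a) follows as before.

The proof of Lemma 2 shows that $Z_{ua}-Z^\circ_{ua}$ has mean $\bar Z_{ua}$ and variance $o(G)$ under $\theta_G$. This difference can be computed on a simulated data set, where the layout is known. One independent simulated value may therefore replace $\bar Z_{ua}$ in (4).

Part b) is the local asymptotic minimax theorem of Hájek (1972). That theorem gives the stated inequality in any locally asymptotically normal model with nonsingular information, which here is $\kappa I$ by Theorem 1. $\square$

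## C Proof of Theorem 3

In this section $u$ denotes a $(k-2)$-word. Under the null hypothesis,
$$\Lambda(h)=\sum_{a,u,b}\pi(au)\frac{\big(h(b\mid au)-\bar h(b\mid u)\big)^2}{p(b\mid u)},\qquad\bar h(b\mid u)=\sum_a\frac{\pi(au)}{\pi(u)}\,h(b\mid au).$$
This is the squared norm of an $I$-orthogonal projection of rank $df_k$.

Suppose that a table satisfies $N_{au\cdot}=(m+o_P(1))G\pi(au)$ for a constant $m>0$, and that $N_{aub}/N_{au\cdot}=p(b\mid u)+V(b\mid au)/\sqrt G$ with $V=O_P(1)$. Substitution in (1) gives $S_k(N)=m\Lambda(V)+o_P(1)$.

By Theorem 2, the table defining $S_k^*$ in setting (H) has $m=\kappa$ and $V\Rightarrow N(h,(\kappa I)^{-1})$. The table $N^R$ has $m=\bar c$ and $V\Rightarrow N(h,(d/\bar c)I^{-1})$. This proves a).

For b), start with any subsequence and pass to a further one along which $(\phi_G,T_G)\Rightarrow(\phi,T_\infty)$ under $\theta$. By Theorem 1 and uniform integrability, for every $h$,
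$$E_{\theta_h}\phi_G\to E\big[\phi\,e^{h^\top T_\infty-\kappa h^\top Ih/2}\big].$$
The limit is the power function of a level-$\alpha$ test in the model $T_\infty\sim N(\kappa Ih,\kappa I)$.

Average this power uniformly over the sphere of directions $h$ that are $I$-orthogonal to the null subspace and satisfy $h^\top Ih=\lambda$. The averaged likelihood ratio is an increasing function of $\Lambda(I^{-1}T_\infty)$. By the Neyman–Pearson lemma, the average power is at most $P(\chi^2_{df_k}(\kappa\lambda)>x_\alpha)$. Some $h$ on the sphere therefore has limiting power at most this value, which proves b). $\square$
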